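# THE METRIC GENERALIZED MINIMUM SPANNING TREE PROBLEM WITH OUTLIERS: TIGHT LOGARITHMIC BOUNDS FOR FIXED CLUSTER SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For metric costs and clusters of at most ρ nodes, the best approximation ratio for the Generalized Minimum Spanning Tree (GMST) problem is linear in ρ, unless P = NP. We show that it becomes logarithmic when a fraction ε of the clusters may be left out. For every fixed ρ ≥ 2 and 0 < ε ≤ 1/2 we give a randomized polynomial time algorithm with ratio O(log ρ · log(1/ε)) in arbitrary metrics. The ratio does not depend on the number of nodes or clusters. The exponent of the running time depends on ρ and ε. We also prove a matching NP-hardness bound, already for tree metrics, whenever ρ exceeds a fixed power of 2 log(1/ε).

**MSC:** 90C27, 68W25, 68Q17, 05C05.

**Keywords:** generalized minimum spanning trees, group Steiner trees, outliers, LP rounding, treewidth.

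## 1. Introduction

An instance of the GMST problem [17] is a complete graph on n nodes, with edge costs c and a partition of the nodes into clusters V₁, …, V_m. One seeks a cheapest tree with exactly one node in each cluster. We denote its cost by OPT and work under the two assumptions of Pop [18]:

**A1:** no cluster has more than ρ nodes;

**A2:** the costs are positive and obey the triangle inequality.

**Theorem 1** (Pop [18]). *Under A1 and A2, the GMST problem has a 2ρ-approximation algorithm.* ■

The linear growth cannot be avoided. Nearly uniform metrics encode vertex cover in ρ-uniform hypergraphs, which is NP-hard to approximate below ρ − 1 [9]. We ask whether this difficulty remains when a few clusters may be omitted.

**Definition 1.** An *(α, ε)-approximation algorithm* returns in polynomial time a tree of cost at most α·OPT that has at most one node in each cluster and meets at least (1 − ε)m clusters. ■

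For tree metrics, the rounding of Garg, Konjevod and Ravi [11] gives α = O(log ρ · log(1/ε)). Passing to general metrics by tree embeddings [10] costs a factor log n. Following Hajiaghayi and Yun [13], Belgi and Nutov [2] showed how to meet half of the clusters at cost O(log m)·OPT, which gives α = O(log m · log(1/ε)). To our knowledge, the best earlier bound for general metrics that is independent of the instance size was linear in ρ.

We prove that, under A1 and A2, the best ratio has order

$$\log\rho\cdot\log(1/\varepsilon).$$

The lower bound (Theorem 2) requires ρ to exceed a fixed power of 2 log(1/ε), and it applies to randomized algorithms unless NP ⊆ BPP. The upper bound (Theorem 3) is randomized and takes polynomial time for fixed ρ and ε. It also competes with trees that themselves omit clusters. We do not obtain polynomial time for growing ρ, and we do not improve Theorem 1 for ε = 0.

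The algorithm avoids tree embeddings. It buys a cheap set of edges and replaces the metric by a hierarchy of overlapping graphs of bounded treewidth, losing only an absolute constant factor. It then rounds a linear program by mixing the threshold rule of [18] with the sampling rule of [11]. The mixture makes the loss independent of the depth of the hierarchy.

Logarithms are binary, B(v, s) is a closed ball, and mst(Y) is the cost of a minimum spanning tree on Y. Constants in O(·) and Ω(·) are absolute unless they carry a subscript.

## 2. A negative result

**Theorem 2.** *There are absolute constants c₁, C₁ > 0 with the following property. Fix 0 < ε ≤ 1/2 and ρ ≥ (2 log(1/ε))^{C₁}. Unless P = NP, there is no (c₁ log ρ · log(1/ε), ε)-approximation algorithm under A1 and A2, even for tree metrics. The same holds for randomized algorithms unless NP ⊆ BPP.*

We use the recursive composition of Halperin and Krauthgamer [14], with set systems in the style of [16]. The point is to keep the alphabet constant as the depth grows.

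A *projection game* consists of a simple biregular bipartite graph with sides U and U′, and a map π_{uv} from the labels of u to the labels of v for each edge uv. Its value is the largest fraction of edges whose maps are respected by one labelling. For every fixed δ ≤ 1/4 it is NP-hard to distinguish value 1 from value at most δ, with at most R = δ^{−O(1)} labels per vertex ([19]; see [9, Theorem 3.1]).

Given a game, form the following set system.

- An element is a tuple (v, u₁, u₂, z), where v ∈ U′, the vertices u₁, u₂ are neighbours of v, and z maps the labels of v to {1, 2}.
- There is a set (u, a) for each u ∈ U and label a. It contains this element if, for some i, we have u = u_i and z(π_{uv}(a)) = i.

Put N = |U|. Each set contains a fraction 1/N of the elements, and each element lies in at most 2R sets. A perfect labelling gives N sets that cover all elements. We may therefore assume that every element lies in some set.

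For numbers p_S ∈ [0, 1] on the sets and a uniformly random element e, put

$$\mu=\frac1N\sum_S p_S,\qquad s=\frac1N\sum_S p_S^2,\qquad q=\mathbb E\Big[1-\prod_{S\ni e}(1-p_S)\Big].$$

Note that q ≤ μ. Write λ = log(1/ε).

**Lemma 1.** *Suppose that the game has value at most δ.*

*(a) If δ = 1/300, then 2q² ≤ s + C(μ − q), with C absolute.*

*(b) If δ = 1/(4λ²) and q ≥ 1 − ε, then μ ≥ λ/12.*

**Proof.** Suppose that each u has a distribution on its labels, of total mass at most one. Independent labels drawn for u₁ and u₂ have the same projection with probability at most δ. Indeed, we can label v by projecting a label drawn for a random neighbour. We call this the agreement bound.

(a) We may assume s < 2μ². Let Π be the expected sum of p_S p_{S′} over ordered pairs of distinct sets containing e. For any such pair,

$$1-\prod_{T\ni e}(1-p_T)\le\sum_{T\ni e}p_T-p_Sp_{S'}.$$

Hence μ − q ≥ Π/(2R)². As R is constant, it suffices to show Π = Ω(μ²).

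Put P(u) = Σ_a p_{(u,a)}, so that E P = μ. The event z ≡ 1 gives Π ≥ 2^{−R}(E P² − s). We are done unless E P² < 3μ².

In that case set p to zero at all u with P(u) > 6μ. The mean of P is still at least μ/2. Since u₁ and u₂ are independent and identically distributed given v, we have E[P(u₁)P(u₂)] ≥ μ²/4. By the agreement bound, pairs of labels with equal projections contribute at most 36μ²δ to this expectation. Every other pair gives two distinct sets, which both contain e with probability at least 1/4 over z. Thus Π ≥ μ²/32.

(b) For λ ≤ 6, use μ ≥ q ≥ 1/2. Otherwise let ℓ = λ − 3 and suppose that μ ≤ ℓ/4. Pick each set S independently with probability p_S. This gives every u a list of labels.

With probability at least 1/2, the lists of u₁ and u₂ have total size at most ℓ. The probability that this happens and their projections intersect is at most ℓ²δ ≤ 1/4. If the lists are this short and their projections are disjoint, then z leaves e uncovered with probability at least 2^{−ℓ}. So 1 − q ≥ 2^{−ℓ−2} = 2ε, a contradiction. Hence μ > ℓ/4 ≥ λ/8. ■

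**Proof of Theorem 2.** From one SAT formula construct a system 𝒮₀ as in (b) and a system 𝒮₁ as in (a), with parameters N₀, R₀ and N₁, R₁. We may assume N₀, N₁ ≥ 2. For C₁ large, we can choose a large integer H = Ω(log ρ) with 2R₀(2R₁)^H ≤ ρ.

Build a rooted tree of depth H + 1. The children of the root correspond to the sets of 𝒮₀. The children of every other internal vertex correspond to the sets of 𝒮₁. Edges entering depth j have length w_j = 1/(N₀N₁^{j−1}).

Grow a random group from the root as follows. At each internal vertex reached, draw an independent uniform element and continue to the children whose sets contain it. The group consists of the leaves reached, so it has at most ρ members. The number of draws is bounded in terms of ρ. We can therefore list a multiset of polynomially many groups, say m, with exactly this distribution.

For each group, hang a private node at distance 1/m from each of its leaves. These nodes form its cluster, and costs are tree distances.

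If the formula is satisfiable, follow the perfect labellings at every vertex. The resulting subtree has length H + 1 and meets all groups. Doubling and shortcutting give OPT ≤ 2(H + 2).

Suppose that the formula is unsatisfiable and that a solution of cost Z meets at least (1 − ε)m clusters. It yields a rooted subtree T of length at most Z + 1. Let p_x be the probability that a group grown from x reaches a leaf of the full tree that lies in T. Summing over the vertices x of T at depth j, put

$$n_j=w_j\sum_x1,\qquad \mu_j=w_j\sum_xp_x,\qquad s_j=w_j\sum_xp_x^2 .$$

Lemma 1 gives μ₁ ≥ λ/12 and, for 1 ≤ j ≤ H,

$$\mu_j\le\mu_{j+1},\qquad 2s_j\le s_{j+1}+C(\mu_{j+1}-\mu_j).$$

Summation gives Σ_{i<j} s_i ≤ s_j + Cμ_j ≤ (C + 1)μ_j. Thus a_j = μ₁ + Σ_{i<j} s_i satisfies a_j ≤ a_{j+1} ≤ (C + 3)μ_j. Since μ_j² ≤ n_j s_j,

$$\frac1{a_j}-\frac1{a_{j+1}}=\frac{s_j}{a_ja_{j+1}}\ge\frac1{(C+3)^2n_j}\qquad(1\le j\le H+1).$$

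Consequently Σ 1/n_j ≤ (C + 3)²/μ₁. By the Cauchy–Schwarz inequality,

$$Z+1\ge\sum_jn_j\ge\frac{(H+1)^2\lambda}{12(C+3)^2}.$$

The two cases differ by a factor Ω(Hλ). ■

## 3. An approximation algorithm for fixed cluster size

Fix ρ ≥ 2 and 0 < ε ≤ 1/2. We are given a root r and a budget L > 0. The algorithm works in rounds, each dealing with the clusters not yet met.

In one round, let T* be a tree through r of cost at most L that meets the largest number q′ of remaining clusters. In analysing the round we assume q′ ≥ εm.

### 3.1 A linear programming formulation

While setting up the program we buy a set F of edges. We write c_F for shortest path distances when the edges of F are free.

**Candidate nodes.** The orienteering algorithm of [4] finds a path from r of length at most 2L that visits at least a quarter of the maximum possible number of prescribed nodes. Start with U = ∅ and prescribe the nodes of remaining clusters outside U. If the path visits at least εm/8 of them, add them to U and repeat.

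At most 8ρ/ε paths are accepted. At the end T* has fewer than εm/2 prescribed nodes, so it meets at least q′/2 clusters inside U. If U is empty, the round is skipped.

Let P be a copy of a maximal subset of U with pairwise distances greater than L/n. We call its members *points*. Join each node of U to a nearest point by an edge of F. These edges cost at most L in total, and

$$\operatorname{diam}P\le4L,\qquad \operatorname{mst}(P)\le32\rho L/\varepsilon. \tag{1}$$

**The hierarchy.** Put M = ⌈10⁸ρ/ε⌉ and s_j = 100^j L/n for all integers j. Let J be least with s_J ≥ 4L, so that J = O(log n). Start with X₁ = P and H₀ = ∅. Stage j = 1, …, J has three steps.

1. Call u ∈ X_j *crowded* if X_j ∩ B(u, s_j) contains M points at pairwise distances greater than s_{j−2}. Choose as *new hubs* a maximal set of crowded points at pairwise distances greater than 3s_j. The set H_j consists of the new hubs and, if a fresh coin of success probability 1/200 succeeds, all of H_{j−1}. In the last stage, let H_J be a single point instead.
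2. Draw t_j uniformly from [3s_j, 4s_j]. Call two hubs of H_j adjacent if their distance is at most 9s_j, and add a spanning forest of this graph to F. For each component, the points of P within distance t_j of its hubs form a *cell*.
3. In each cell that meets X_j, choose a *representative* in X_j and join it to a nearest hub by an edge of F. The other points of X_j in the cell become its *children* and are deleted. The remaining points form X_{j+1}.

Finally, make every node of U a child of its point. We obtain a rooted hierarchy of height at most J + 1. We call its members, whether points or nodes, *items*.

Distinct cells of stage j are more than s_j apart. Hence, for j < J, a subset of X_{j+1} with at least two points and diameter at most s_j contains a point outside all cells. That point is not crowded. As the sets X_j decrease, we obtain:

> (2) For i < j, a subset of X_j of diameter at most s_i has fewer than M points at pairwise distances greater than s_{i−2}.

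For i ≤ 0 this is trivial. Call a metric *M-doubling* if each of its subsets is a union of M sets of at most half its diameter. By (2), all subsets of X_j of diameter at most s_{j−1} are M-doubling.

**Blocks.** Put σ_j = s_{j−1}/6. Among the children created in a cell of stage j, choose a maximal set of *centres* at pairwise distances greater than σ_j. The children of this cell within distance 2σ_j of a centre form a *block* of the representative.

Every block is M-doubling. By (2), each child belongs to fewer than M blocks. The next lemma is proved in Section 3.3.

**Lemma 2.** *Fix M and η > 0. For a finite M-doubling metric Y, one can compute a graph G on Y, an edge set F_Y and a partition of Y such that:*

*(i) distances in G are at most 36 times those in Y;*

*(ii) c(F_Y) ≤ η·mst(Y), and each class of the partition lies in one component of (Y, F_Y);*

*(iii) identifying each class to a single vertex turns G into a graph of treewidth O_{M,η}(1).*

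*The time is polynomial in the input size and in the ratio of the largest to the smallest distance.*

Apply Lemma 2 to every block Y, with η = η(ρ, ε) chosen in Proposition 1, and add F_Y to F. Extend the quotient graph in two ways.

- Add an *entrance*, joined to the class of the centre at cost 4s_j.
- For each child in the block, add a *marker*, joined to the class of that child at cost zero.

Each node of U forms a separate block of its point, consisting of an entrance and a marker joined at cost zero.

A *block solution* is a connected subgraph containing the entrance. It *selects* the children whose markers it contains. In the metric c_F, these children can be connected to their parent at no greater cost.

**The choice tree.** Let τ = O_{ρ,ε}(1) bound the treewidth of all block graphs. Let W(h) count the descendants of an item h, including h. For a block of h, give the marker of a the weight W(a), and give other vertices weight 1. The total weight is at most 2W(h).

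We use a balanced tree decomposition of the block. For any nonnegative vertex weights, the graph has a separator of at most τ + 1 vertices whose two sides each have at most 2/3 of the weight [8]. Given a set A of unplaced vertices with outside neighbourhood N(A), take one such separator for the weights on A and another for the indicator of N(A). Place the separator vertices belonging to A, form a bag from them and N(A), and recurse on the at most four remaining parts of A.

This maintains |N(A)| ≤ 6(τ + 1). The decomposition has depth O(log n), and the marker of a is placed at depth at most

$$\log_{3/2}\big(2W(h)/W(a)\big). \tag{3}$$

Add the entrance to every bag, assign each edge to one bag containing its ends, and use the standard dynamic program for Steiner trees [8]. A *state* records the used vertices of a bag and their connectivity through the chosen edges at or below it. A *transition* specifies the chosen edges at the bag and the states of its children. There are O_τ(1) of each per bag, and consistent selections describe exactly the block solutions.

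As in [7], we unfold these choices into a tree 𝒯 of AND-vertices and OR-vertices. Its root is a copy of the root item.

- A copy of an item is an AND-vertex with one OR-child for each of its blocks. That child chooses a state and a transition at the top bag.
- A transition is an AND-vertex and carries the cost of its chosen edges. It has one OR-child for each child bag, which chooses a transition for the prescribed state. It also has, as a child, a fresh copy of each selected item whose marker is placed at this bag.

By (3), a copy of h has at most M·(2W(h)/W(a))^{O_τ(1)} copies of a child a below it. Multiplying along the hierarchy, whose height is O(log n), shows that 𝒯 has size n^{O_{ρ,ε}(1)}.

Introduce a variable x_ν ≥ 0 for each vertex ν of 𝒯. For a set A of items, let x(ν, A) be the sum of the variables of all copies of members of A in the subtree of ν. Let C₂ be a sufficiently large absolute constant.

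**Problem LP:**

$$\begin{array}{llll}
\max & x(\mathrm{root},U)\\
\text{s.t.} & x_{\mathrm{root}}=1,\quad \sum_\nu \mathrm{cost}(\nu)\,x_\nu\le C_2L & & (4)\\
& x_{\nu'}=x_\nu & \nu'\text{ a child of an AND-vertex }\nu & (5)\\
& \sum_{\nu'\text{ child of }\nu}x_{\nu'}=x_\nu & \nu\text{ an OR-vertex} & (6)\\
& x(\nu,\{a\})\le x_\nu & \text{all }\nu\text{ and all items }a & (7)\\
& x(\nu,V_k\cap U)\le x_\nu & \text{all }\nu\text{ and all }k. & (8)
\end{array}$$

### 3.2 The algorithm

The rounding procedure is applied to a copy α of an item h, with x_α > 0. For each child a of h, put p_a = x(α, {a})/x_α. By (7), p_a ≤ 1. Call a *popular* if p_a ≥ 1/2.

**Procedure Round(α)**

1. Connect h and its popular children by a minimum spanning tree for c_F. Independently for each popular child, choose at most one of its copies below α, taking β with probability x_β/x_α.
2. Independently in each block of h, sample a block solution and buy it. At an AND-vertex take all children. At an OR-vertex ν take one child ν′, with probability x_{ν′}/x_ν. Stop at copies of items, and choose those reached whose items are unpopular.
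3. Call Round independently on all chosen copies.

Put R = ⌈2 + 6 log ρ⌉ and Λ = (5R + 1)C₂L.

**Algorithm "GMST with outliers"**

**Input:** An instance satisfying A1 and A2, a root r and a budget L.

**Output:** A path with at most one node in each cluster.

1. Perform ⌈16 ln(1/ε)⌉ rounds. In each round, make O(n/ε²) independent trials of the following kind.
   - Construct and solve Problem LP for the remaining clusters.
   - Run Round on the root R times. The purchased edges, together with F, connect all nodes reached.
   - Double a tree connecting these nodes, shortcut it to them, and cut the resulting tour greedily into paths of cost at most Λ.

   Keep the path that meets the most remaining clusters, and remove those clusters.
2. Join the kept paths to r. Double the union and shortcut it to one node in each cluster met.

### 3.3 Auxiliary results

The first proof adapts the splitting of dense balls from [1]. Its aim, bounded treewidth after a cheap contraction, comes from [15]. For unweighted graphs, the link between linear growth and treewidth appears in [6].

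**Proof of Lemma 2.** Construct nested nets N_i. For small i let N_i = Y. Thereafter, let N_i be a maximal subset of N_{i−1} with pairwise distances greater than 2^i. Call an edge *tidy* if, for some i, both ends lie in N_i and its cost is at most 5·2^i.

An edge with cost in (2^{i−1}, 2^i] can be replaced by a tidy walk at most 18 times as costly: climb from both ends to N_i and cross there. Also, a ball of radius O(s) contains only O_M(1) ends of tidy edges longer than s.

The greedy spanner of an M-doubling metric, with stretch 3/2, has cost O_M(mst(Y)) [5]. Making it tidy gives a graph G satisfying (i), with c(G) = O_M(mst(Y)). It remains to prove the following for each fixed θ ∈ (0, 1]: every simple tidy graph G admits a partition as in (iii), whose classes are connected by an edge set of cost at most θc(G).

Let w(v, s) be the cost of the edges of G with both ends in B(v, s). We have:

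> (9) For some t ∈ [s, 2s], the edges leaving B(v, t) have at most w(v, 3s)/s + O_M(1) inner ends.

For edges of cost at most s, this follows by averaging over t. Longer edges have only O_M(1) inner ends.

*Graphs of linear growth.* Suppose that w(v, s) ≤ K′s for all v and s. We claim that the treewidth is O_{M,K′}(1).

Given a nonempty Z ⊆ Y, put γ = 1/(2M³) and take a ball B(v, s) of least radius containing at least γ|Z| points of Z. If s = 0, then |Z| ≤ 1/γ and we can delete all of Z. Otherwise B(v, 2s) is covered by M³ balls of radius s/2, so it contains at most |Z|/2 points of Z. Deleting the inner ends given by (9) leaves at most (1 − γ)|Z| points of Z in each component.

Repeat this O(1/γ) times on the largest remaining part of Z. We obtain a separator of bounded size that leaves at most half of Z in each component. The existence of such separators for all Z bounds the treewidth [8].

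*General graphs.* We use induction on c(G) over the finitely many graphs on Y. Let K = K(M, θ) be large. Call B(v, s) *heavy* if s is a power of two and w(v, s) > Ks. If no ball is heavy, the claim above applies, with singleton classes.

Otherwise take a heavy ball of least radius s. Then w(v, 3s) = O_M(Ks). Indeed, the edges of cost at most s/4 are covered by M⁵ balls of radius s/2, none of them heavy, and the longer edges have O_M(1) ends.

Choose t by (9). Let A be the set of inner ends, and let G_in be the subgraph induced by B(v, t). Then |A| = O_M(K) and Ks < c(G_in) = O_M(Ks). By the minimality of s, the graph G_in has linear growth, and hence bounded treewidth.

For each i, the set A is a union of M^i sets of diameter at most 4s/2^i. Thus

$$\operatorname{mst}(A)\le4s\,(M^i+2^{-i}|A|).$$

Choosing first i and then K sufficiently large, we can connect A by a tidy graph F₀ of cost at most θKs/2.

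Remove the edges of G_in from G and add F₀. The resulting graph G′ has cost at most c(G) − Ks/2. By induction it has a suitable partition and edge set F′, and c(F′ ∪ F₀) ≤ θc(G).

Merge all classes meeting F₀, and then make each point of B(v, t) ∖ A a singleton. The quotient of G is now the union of two graphs sharing at most one vertex. One is a minor of the quotient of G′. The other is G_in with A identified, which raises its treewidth by at most one. The treewidth of the union is the larger of the two values, so the bound does not grow in the induction.

Each step lowers the cost by at least the smallest distance in Y. This gives the time bound. ■

We next show that the hierarchy loses only an absolute constant. A *piece of stage j* is a path of cost at most σ_j on children created in one cell of stage j. Its *price* is s_j. Put

$$\Gamma=\sum_{j\le J}s_j|H_j|.$$

**Lemma 3.** *We have E Γ = O(L). Moreover, for each fixed nonempty S ⊆ P, the members of S and their ancestors, except the root item, can be covered by pieces of expected total price O(mst(S) + L).*

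**Proof.** Let S₁ = S, and obtain S_{j+1} from S_j by replacing deleted points by their representatives. We maintain a connected hypergraph ℋ_j on a subset of P containing S_j. Each hyperedge A has a fixed weight ω(A) ≥ diam A and can only shrink. Initially ℋ₁ is a minimum spanning tree on S, weighted by its costs.

At stage j, a hyperedge contained in one cell is *absorbed* and disappears. Any other hyperedge that meets a cell is *cut*. In each cell that it meets, it keeps one point, called a *port*, and loses the others.

In every cell meeting ℋ_j, root the tree of hubs. For each hub h of the cell, create a hyperedge of weight 18s_j. It consists of h, its parent hub if there is one, and the ports and representative assigned to h, each being assigned to a nearest hub. Discard the other vertices of the cell. The new hypergraph ℋ_{j+1} is connected and contains S_{j+1}.

A cut hyperedge produces at most two ports. Indeed, an original edge has two ends, while a hyperedge created earlier has diameter less than s_j and meets only one cell. Let g_j count the ports of stage j, with multiplicity.

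*The hubs are cheap.* Run this process with S = P. Let Γ′ = Γ − s_J, and let Γ_new be the contribution of new hubs to Γ′. A new hub survives i further stages with probability at most 200^{−i}, while the scale grows by 100^i. Hence E Γ′ ≤ 2 E Γ_new.

Fix j < J and put δ = s_{j−2}. Each new hub has M points witnessing that it is crowded, and all these witnesses are more than δ apart. They are vertices of ℋ_i, where i = max(1, j − 2). Every hyperedge of ℋ_i other than an original edge has weight at most 18s_{j−3} < δ/4.

By connectivity, for each witness p the hyperedges of ℋ_i meeting B(p, δ/4) have total weight at least δ/4. We charge δ/4 to them as follows.

- If one has weight greater than δ/4, charge that one. It is an original edge and serves at most two witnesses per stage. Its total charge over all stages is at most four times its weight.
- Otherwise charge each at most its weight. These hyperedges lie in B(p, δ/2), so they serve no other witness of this stage. They are absorbed by the end of stage j, so each is charged in this way in at most three stages.

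It follows that

$$\frac{M\,\Gamma_{\rm new}}{4\cdot10^4}\le7\big(\operatorname{mst}(P)+18\Gamma'\big).$$

Taking expectations and using (1) and the value of M gives E Γ′ ≤ L. Since s_J < 400L, we have E Γ = O(L).

*The ports are cheap.* Return to an arbitrary S, and consider a hyperedge of weight ω from its creation onwards. The values s_j with s_j < ω sum to at most 2ω.

Call a stage with s_j ≥ ω *close* if the hyperedge still exists and is within distance 4s_j of H_j. Among stages with s_j ≥ ω, only close ones can cut it. Given the past and H_j, a cut has probability at most ω/s_j, because distance to H_j varies by at most ω on the hyperedge.

After a close stage, the hubs survive with probability 1/200. In that event the next stage absorbs whatever remains of the hyperedge. The last stage absorbs it in any case. So the expected number of close stages is O(1). Summing over hyperedges,

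$$\mathbb E\sum_js_jg_j=O\Big(\mathbb E\sum_A\omega(A)\Big)=O(\operatorname{mst}(S)+L). \tag{10}$$

*The pieces.* In a cell C of stage j, replace each nonempty trace A ∩ C by a path of cost at most (|A ∩ C| − 1)ω(A). Every component of the resulting graph contains a port, unless it contains all of ℋ_j. Thus stage j has at most g_j + |H_j| components.

A hyperedge loses the points for which these paths pay. Using initial sizes, the total cost of all these paths is therefore at most

$$\sum_A(|A|-1)\,\omega(A)\le\operatorname{mst}(S)+18\sum_js_j(g_j+|H_j|).$$

Double a component of cost z, shortcut it to the children belonging to S_j, and cut it into at most 1 + 2z/σ_j pieces. Since s_j = 600σ_j, their price is at most s_j + 1200z. Now apply (10) and E Γ = O(L). ■

**Proposition 1.** *For a suitable η = η(ρ, ε), with probability at least 1/2 we have c(F) ≤ C₂L and Problem LP has value at least q′/2.*

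**Proof.** The edges bought for the nodes and the hierarchy cost at most L + 9Γ. Apply Lemma 3 to S = P. A piece of stage j meets fewer than M blocks of its cell, by (2), because their centres lie within 3σ_j of its first point. Each block can be spanned at cost at most 5σ_j per piece meeting it. Hence

$$\mathbb E\sum_Y\operatorname{mst}(Y)=O(M\rho L/\varepsilon),$$

where Y ranges over the blocks. Taking η = ε/(Mρ) gives E c(F) = O(L).

Next choose one node of T* ∩ U in each cluster met by this set, and let S consist of their points. Then mst(S) ≤ 4L. Each piece given by Lemma 3 lies in a block whose centre is within σ_j of its first point. In that block graph it can be connected to the entrance at cost at most 4s_j + 72σ_j.

Select each chosen node, and each of its ancestors other than the root, in exactly one block. This gives a 0–1 vector satisfying (5)–(8), with value at least q′/2 and expected cost O(L). Markov's inequality completes the proof. ■

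We also need the estimate underlying Theorem 1.

**Proposition 2** ([12], [18]). *In a metric, possibly with zero distances, let y ≥ 0 give capacity at least 1 to every cut separating two members of a set A. Then mst(A) ≤ 2 Σ_e c_e y_e.* ■

## 4. Performance bounds

Consider one run of Round from the root. By induction, it is called on a copy α with probability x_α.

Within that call, add up the expected edge usages of the block solutions sampled in step 2, realized in the metric c_F. These capacities give at least p_a to every cut separating a child a from h. Double them and apply Proposition 2. Step 1 then costs at most four times the expected cost of step 2. Therefore the whole run has expected c_F-cost at most

$$5C_2L. \tag{11}$$

**Lemma 4.** *One run reaches a node of V_k with probability at least x(root, V_k ∩ U)/(2 + 6 log ρ).*

**Proof.** For an item h, let κ(h) count the nodes of V_k among its descendants, including h itself. Ignore items with κ = 0 and copies with x = 0.

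For a copy α of h, let X_α count the copies of nodes of V_k reached by Round(α). Its mean is μ_α = x(α, V_k ∩ U)/x_α, which is at most 1 by (8). We prove by induction that

$$\mathbb E X_\alpha^2\le\mu_\alpha\big(2+6\log\kappa(h)\big)-\mu_\alpha^2. \tag{12}$$

If h is a node of V_k, both sides equal 1.

Otherwise rescale so that x_α = 1. Below, a ranges over the children of h, and β over their copies below α. Put

$$m_a=\sum_{\beta\text{ copy of }a}x_\beta\mu_\beta,\qquad D=\sum_am_a\log\frac{\kappa(h)}{\kappa(a)}.$$

Then Σ m_a = μ_α ≤ 1. Of any two distinct children, at least one has κ(a) ≤ κ(h)/2. Hence, summing over ordered pairs,

$$\sum_{a\ne a'}m_am_{a'}\le2D. \tag{13}$$

The recursive calls are independent, so

$$\mathbb E X_\alpha^2=\sum_\beta x_\beta\,\mathbb E X_\beta^2+\sum_{\beta\ne\beta'}\Pr[\beta,\beta'\text{ chosen}]\,\mu_\beta\mu_{\beta'}.$$

By induction and the Cauchy–Schwarz inequality, the first sum is at most

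$$\mu_\alpha\big(2+6\log\kappa(h)\big)-6D-\sum_a m_a^2/p_a .$$

We divide the pairs in the second sum into three kinds.

*Copies of the same child a.* If a is popular, two of its copies are never chosen together. If a is unpopular, copies in one block exclude each other and copies in different blocks are independent. These pairs then contribute at most m_a², and 1/p_a > 2. In both cases, their contribution together with the term −m_a²/p_a is at most −m_a².

*Copies of distinct unpopular children in one block.* Such copies can be chosen together only if their lowest common ancestor ν is an AND-vertex. The probability is then x_β x_{β′}/x_ν.

Extend κ to the vertices of 𝒯 belonging to this block, by summing κ(a) over all markers placed at or below the corresponding bag. A copy of a has value κ(a). Different children of an AND-vertex concern disjoint sets of markers. Thus κ drops by a factor of at least two from ν towards one of β and β′. Charge the pair to that copy, say β.

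By (8), the sum of x_{β′}μ_{β′}/x_ν over all β′ below ν is at most 1. On the path to a copy β of a, the value of κ halves at most log(κ(h)/κ(a)) times. Counting both orders, these pairs contribute at most 2D.

*All other pairs.* These are independently chosen copies of distinct children. By (13), they contribute at most 2D.

Finally, (13) gives −Σ m_a² ≤ −μ_α² + 2D. The three terms 2D cancel −6D, which proves (12). The lemma follows from Pr[X > 0] ≥ (E X)²/E X² and κ ≤ ρ. ■

Condition on the event of Proposition 1. Let Y be the number of remaining clusters reached in the R runs of a trial, and let Z be the cost of these runs together with F. By Lemma 4, a cluster with LP value μ ≤ 1 is reached with probability at least 1 − e^{−μ} ≥ μ/2. Together with (11), this gives

$$\mathbb E Y\ge q'/4,\qquad \mathbb E Z\le\Lambda .$$

The variable Y − q′Z/(8Λ) is at most m and has mean at least q′/8. It is therefore at least q′/16 with probability at least q′/(16m) ≥ ε/16. In that event,

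$$Y\ge\frac{q'}{16}\Big(1+\frac{2Z}{\Lambda}\Big).$$

The tour is cut into at most 1 + 2Z/Λ paths, so one of them meets at least q′/16 clusters. With the stated number of trials, every round with q′ ≥ εm finds such a path, except with total probability at most 2^{−n}.

Suppose that some tree through r of cost at most L meets q clusters. Let Δ be q minus the number of clusters met so far. Then q′ ≥ Δ, so each round reduces Δ to at most 15Δ/16 as long as Δ ≥ εm. At the end Δ ≤ εm. Each kept path costs at most Λ and lies within distance 2L of r. We obtain the main result.

**Theorem 3.** *Fix ρ ≥ 2 and 0 < ε ≤ 1/2, and assume A1 and A2. The algorithm "GMST with outliers" runs in polynomial time, with an exponent depending on ρ and ε. It returns a path of cost*

$$O\big(\log\rho\cdot\log(1/\varepsilon)\big)\cdot L$$

*with at most one node in each cluster. If some tree through r of cost at most L meets q clusters, then with probability at least 1 − 2^{−n} the path meets at least q − εm clusters.*

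*In particular, the GMST problem has a randomized (O(log ρ · log(1/ε)), ε)-approximation algorithm.* ■

For the last assertion, try every root and all budgets obtained by doubling the least edge cost until it exceeds m times the largest. Return the cheapest output meeting at least (1 − ε)m clusters.

The same bounds settle a problem in which no cluster may be omitted. In the *generalized minimum latency problem*, the metric also contains a depot r. A path from r must meet every cluster, and one minimizes the sum, over all clusters, of the distance travelled before the first visit. The ratio O(log m) is known [2].

**Corollary 1.** *Under A1 and A2, for every fixed ρ ≥ 2 this problem has a randomized polynomial time O(log ρ)-approximation algorithm. For all sufficiently large fixed ρ, it is NP-hard to approximate within c₂ log ρ, where c₂ > 0 is absolute.*

**Proof.** We use budget doubling, as in [3]. Let L₀ be the least edge cost and L_i = 2^i L₀. In phase i = 0, 1, …, apply Theorem 3 to the remaining clusters with budget L_i and ε = 1/4. Traverse the resulting path and return to r. By repetition, we may assume that all of the polynomially many phases succeed.

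Let u_i clusters remain after phase i, with u_{−1} = m. Let u_i* clusters have latency greater than L_i in an optimal solution, whose value is Z*. Then

$$u_i\le u_i^*+u_{i-1}/4,\qquad \sum_iL_iu_i^*\le2Z^*,\qquad L_0m\le Z^*.$$

Thus T = Σ L_i u_{i−1} satisfies T ≤ 5Z* + T/2. Our total latency is O(log ρ)·T = O(log ρ)·Z*.

For the lower bound, use the instances of Theorem 2 with ε = 1/2 and the depot at the root. In the satisfiable case every cluster can be reached within distance O(H). Otherwise, on every path, at least half of the clusters have latency Ω(H²). ■
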